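# LEARNING TWO DICTIONARIES FROM NONLINEAR COMPRESSIVE OBSERVATIONS OF SPARSE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study blind unmixing. Each of $n$ signals in $\mathbb R^N$ combines about $r$ atoms from two unknown, incoherent orthonormal bases, with i.i.d. symmetric coefficients whose nonzero values have comparable size. Each signal is seen only through $m$ fresh Gaussian measurements, an unknown nonlinearity and additive noise. The nonlinearity grows at most linearly and is positively correlated with its input, as ReLU, sigmoid and sign are.

For $\log N\ll r\ll N$ and $4\le m\le\sqrt{Nr}$, we give a polynomial-time algorithm that approximates all $2N$ atoms from $r^2(N/m)^4$ mixtures, up to logarithmic factors. If $m\gtrsim r\log N$, and the sparsity and coherence conditions hold with polylogarithmic margins, $\tilde O(N^2/(m\epsilon^2))$ further mixtures give any accuracy $\epsilon\ge1/N$. Under a connectivity condition, the algorithm then separates the two bases and unmixes new signals.

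We also prove that estimators of polylogarithmic degree need $r^2(N/m)^4$ mixtures, up to logarithmic factors. This lower bound holds for noisy linear measurements whenever $m$ is below $\min(r^2,r\sqrt N)$ by a polylogarithmic factor.

***Index Terms*—** Blind unmixing, dictionary learning, nonlinear measurements, low-degree lower bounds

## 1. INTRODUCTION

Two superposed signals can be separated when they are sparse in dictionaries that do not resemble each other. This remains possible when the mixture is compressed and distorted: about $r\log(N/r)$ measurements suffice for total sparsity $r$ [1], [2]. These results assume that both dictionaries are given. Tran, Rangamani, Chin and Tran [1] close by asking for algorithms that learn them too.

A system that records only compressive measurements has no clean training set, so it must learn from the measurements themselves. We consider $n$ mixtures observed as

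$$y_j=h\big(A_j(u_j+v_j)\big)+e_j,\qquad j=1,\dots,n. \tag{1}$$

Here $A_j\in\mathbb R^{m\times N}$ is known, the unknown link $h$ acts entrywise, and $e_j$ is noise. The components $u_j,v_j$ are sparse in unknown orthonormal bases $\Phi,\Psi$. The sensing matrix has to vary with $j$, because rotating the kernel of a fixed matrix changes the dictionaries without changing the data.

**Our contributions:** We show that the cost of learning is governed by

$$n_*=r^2\,(N/m)^4 . \tag{2}$$

All results are for the random model of Section 2.

- For $4\le m\le\sqrt{Nr}$, a polynomial-time algorithm approximates every atom from $\tilde O(n_*)$ mixtures (Theorem 1). The coherence may be a small constant, and $r$ may range from a large multiple of $\log N$ to a small multiple of $N$. Four sign measurements per mixture are enough.
- When $m\gtrsim r\log N$, with slightly stronger conditions on sparsity and coherence, the error can be driven down to $1/N$ without knowing $h$. Under a connectivity condition, the atoms are then assigned to their dictionaries and mixtures are separated (Theorem 2).
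- Low-degree polynomial estimators learn essentially nothing from fewer than $n_*/\mathrm{polylog}\,N$ noisy linear observations of mixtures, provided $m\le\min(r^2,r\sqrt N)/\mathrm{polylog}\,N$ (Theorem 3). The same proof shows that they need about $r^2$ samples for ordinary, uncompressed dictionary learning at constant signal-to-noise ratio once $r\gg\sqrt N$.

Low-degree polynomials are a standard proxy for efficient algorithms [17]. Theorem 3 is a statement about this class, not about all polynomial-time algorithms.

**Related Work:** Guarantees for nonlinear unmixing and nonlinear sparse recovery, including the recent ones [3], [4], assume known dictionaries. The linear proxy that we use for an unknown link comes from [5].

Blind compressed sensing was introduced in [6], and uniqueness with varying sensing matrices is studied in [7]. Practical methods that learn from nonlinear or saturated measurements appear in [8], [9]. The closest algorithmic guarantee that we know is [10]. It treats linearly observed samples with missing entries, at sparsity up to about $\sqrt N$, and uses some fully observed samples for initialization. We know of no earlier global polynomial-time guarantee for (1) in the compressive regime, even for linear $h$.

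With complete observations, overcomplete dictionaries can be learned by thresholding and averaging [11], or from higher moments [12], [14]. Our algorithm uses both ideas. Its selection step adapts the spectral truncation, Gaussian rounding and deflation of Schramm and Steurer [13] to a union of two bases.

Low-degree bounds for a planted sparse vector [15] and for independent component analysis [16] are derived from testing problems. We bound the estimation error directly, with an entire basis hidden. We start from the cumulant method of Schramm and Wein [17], condition on the latent variable as in [18], and use orthogonal invariance as in [19]. The new ingredient is a bound on the joint cumulants of the moment tensors of a Haar basis (Lemma 5). It handles the dependence among the $N$ atoms and relies on a graph-sum inequality of Mingo and Speicher [20].

**Notation:** We put $L=\log N$ and take $N$ sufficiently large. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For matrices $X,Y$, the operator $X\otimes Y$ maps $W$ to $\langle Y,W\rangle X$. We write $\mathsf P$ for the orthogonal projection onto traceless symmetric matrices. Constants $c,C$ depend only on the model constant $B$ below, and $\tilde O$ hides powers of $L$.

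## 2. THE BLINDUNMIX ALGORITHM

Let $D=[\Phi\ \Psi]$ have columns $d_1,\dots,d_{2N}$, and put $E_i=d_id_i^T$. Thus $\sum_iE_i=2I$. We fix $B\ge1$ and assume the following, with all random variables independent.

**(A1)** Each mixture is $x=u+v=Dz$, where $z_i=b_i\xi_i/\sqrt r$ and $1\le r\le N$. The $b_i$ are Bernoulli with mean $\theta=r/(2N)$. The $\xi_i$ have a common symmetric law with $\mathbb E\xi^2=1$ and $1/B\le|\xi|\le B$. We write $S$ for the support of $z$.

**(A2)** The entries of $A_j$ are $\mathcal N(0,1)$. Those of $e_j$ are $\mathcal N(0,\sigma^2)$, with $0\le\sigma\le B$.

**(A3)** The link is measurable, $|h(t)|\le B(1+|t|)$, and $\mathbb E[h(G)G]\ge1/B$ for $G\sim\mathcal N(0,1)$.

The algorithm knows $r$ and $B$. It does not know $h$, $\sigma$ or the law of $\xi$. Atoms can be identified only up to order and sign, and all errors are understood accordingly.

**Definition 1.** The *coherence* is $\mu=\max_{i,k}|\langle\phi_i,\psi_k\rangle|$. The *linkage* $\gamma$ is the largest number for which the bipartite graph joining $\phi_i$ to $\psi_k$ when $|\langle\phi_i,\psi_k\rangle|\ge\gamma$ is connected.

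For the identity paired with the Hadamard or DCT basis, $\mu\le\sqrt{2/N}$ and $\gamma\ge N^{-1/2}$. Positive linkage is necessary for splitting the atoms into two bases. If $\gamma=0$, the graph of nonzero inner products is disconnected, and exchanging the two sides of one component gives another pair of bases with the same data distribution.

**Definition 2.** An *$\eta$-estimate* of a set of atoms is a matrix of operator norm at most 2 whose columns are unit vectors within $\eta$ of those atoms.

Suppose we have unit vectors within $\eta\le1/20$ of distinct atoms. The routine $\mathrm{Cond}_\eta$ finds a matrix of norm at most $3/2$ whose columns are within $2\eta$ of these vectors, and normalizes its columns. This semidefinite program is strictly feasible, as the true atoms show. Its output is a $6\eta$-estimate.

The *proxy* of a mixture is $g=A^Ty/m$. We also form proxies $g^1,\dots,g^4$ from four disjoint groups of $\lfloor m/4\rfloor$ rows, each normalized by its group size. Put

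$$Z=\mathsf P\big(g^1(g^2)^T\big),\qquad Z'=\mathsf P\big(g^3(g^4)^T\big).$$

In the algorithm, $\beta$ and $C_1$ are absolute constants, and $\delta$ is a small multiple of the accuracy required of Steps 1–2. We write $P_S$ for the projection onto the span of the columns of the current estimate $\hat D$ indexed by $S$.

---

**Algorithm 1** BlindUnmix

**1. Moment step.** Let $\hat{\mathsf M}$ be the average of $\frac12(Z\otimes Z'+Z'\otimes Z)$ over a batch of mixtures. Let $\hat\kappa$ be the sum of its $2N$ largest eigenvalues divided by $2N-2$. Set $\mathsf Q=\hat{\mathsf M}/\hat\kappa+(2/N)\,I\otimes I$.

**2. Selection step.** For $t=2N,\dots,1$:

- (a) Apply $\mathrm{Cond}_{3C_1\delta}$ to the vectors stored so far, obtaining $\hat d_i$. Put $\mathsf Q_t=\mathsf Q-\sum_i\hat d_i\hat d_i^T\otimes\hat d_i\hat d_i^T$. Obtain $\mathsf R$ from $\mathsf Q_t$ by keeping its $t$ largest eigenvalues.
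- (b) Let $G$ be a standard Gaussian vector in the space of symmetric matrices. Let $\Pi$ project onto the eigenspaces of the matrix $\mathbb E(\mathsf RG)^2$ with eigenvalue at most $\beta$.
- (c) Draw $N^C$ copies of $G$. Among the top unit eigenvectors $w$ of the matrices $\Pi(\mathsf RG)\Pi$, keep one that maximizes $\langle ww^T,\mathsf Q_t(ww^T)\rangle$.
- (d) Replace $w$ by the top unit eigenvector of $\mathsf Q(ww^T)$, repeating $\lceil L\rceil$ times. Store $w$.

**3. Update step** (used when $m\ge CrL$). Put $\eta=L^{-2}$, and obtain $\hat D$ by applying $\mathrm{Cond}_{\eta/6}$ to the stored vectors. While $\eta>\epsilon/L$:

- (a) Take $\lceil L^4N^2/(m\eta^2)\rceil$ unused mixtures. For each, set $\hat S=\{i:|\langle\hat d_i,g\rangle|\ge1/(2B^2\sqrt r)\}$ and $\hat s_i=\operatorname{sign}\langle\hat d_i,g\rangle$.
- (b) Let $w_i$ be the average of $\sqrt r\,\hat s_i\,(I-P_{\hat S}+\hat d_i\hat d_i^T)\,g$ over the mixtures with $i\in\hat S$.
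- (c) Obtain the new $\hat D$ by applying $\mathrm{Cond}_{\eta/12}$ to the vectors $w_i/\|w_i\|$. Halve $\eta$.

**4. Splitting step.** Join distinct $i,k$ when $|\langle\hat d_i,\hat d_k\rangle|>2\epsilon$. Output the two sides of this graph as $\hat\Phi,\hat\Psi$.

---

**Remark.** Steps 1–2 never decode an individual mixture, so they work even when $m\ll r$. In Step 3, the conditional mean of $g$ is a multiple of $x$ for every link. The projection $I-P_S$ annihilates this mean when $\hat D=D$, which is why the unknown link does not bias the update.

## 3. THEORETICAL ANALYSIS OF BLINDUNMIX

We assume (A1)–(A3) throughout.

**Theorem 1 (Learning the atoms).** *Let $0<\epsilon<1$, and suppose that*

$$\mu\le c\epsilon,\qquad CL/\epsilon^2\le r\le c\epsilon N,\qquad4\le m\le\sqrt{Nr},\qquad n\ge CL^3n_*/\epsilon^2.$$

*With probability at least $1-1/N$, Steps 1–2 return all $2N$ atoms to accuracy $\epsilon$ in polynomial time.*

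**Theorem 2 (Blind unmixing).** *Let $1/N\le\epsilon<1$, and suppose that*

$$\mu\le c/L^2,\quad CL^5\le r\le cN/L^2,\quad CrL\le m\le\sqrt{Nr},\quad n\ge CL^7\Big(n_*+\frac{N^2}{m\epsilon^2}\Big).$$

*With probability at least $1-1/N$, Algorithm 1 returns all atoms to accuracy $\epsilon$ in polynomial time. If also $\gamma>4\epsilon$, it splits them correctly, up to exchanging the names $\Phi,\Psi$. A new mixture can then be separated from its own $m$ measurements, with probability at least $1-1/N$, as follows.*

*(i) Without knowing $h$, we obtain $\|\hat u-\lambda u\|+\|\hat v-\lambda v\|\le C\sqrt{r/m}+\epsilon$ for a scalar $\lambda\in[c,C]$.*

*(ii) If $\sigma=0$ and $h$ is known, nondecreasing, and strictly increasing on a fixed open interval, we obtain $\|\hat u-u\|+\|\hat v-v\|\le\epsilon$.*

For example, take $m\asymp r\log N$ and $\gamma\ge N^{-1/2}$. Then $\tilde O(N^4/r^2)$ mixtures suffice to learn and split the dictionaries.

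**Preliminary estimates.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$, where $a$ can be made any fixed number by enlarging constants. The value $a=100$ suffices. We use at most $N^9$ mixtures, so union bounds are harmless. All quantities that we average have $L^2$ norm $O(N^4)$. Discarding an exceptional event therefore changes their expectations by $O(N^{-20})$, even after conditioning on $i\in S$. We truncate in this way before applying the matrix Bernstein inequality [21].

Write $z=(\alpha,\alpha')$, so that $\|x\|^2=\|z\|^2+2\alpha^T\Phi^T\Psi\alpha'$. Apply Bernstein's inequality to $|S|$ and $\|z\|^2$, and Hoeffding's inequality to the cross term given $\alpha'$. This gives, w.o.p.,

$$|S|\le2r,\qquad\big|\|x\|-1\big|\le C\sqrt{L/r}\le1/2. \tag{3}$$

By rotation invariance, every proxy satisfies

$$\mathbb E[g\mid x]=\lambda(\|x\|)\,x,\qquad\lambda(\rho)=\rho^{-3}\int t\,h(t)\,\varphi(t/\rho)\,dt,$$

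where $\varphi$ is the standard normal density. By (A3), $\lambda(1)\ge1/B$, and $\lambda$ is bounded and $C$-Lipschitz on $[1/2,2]$.

Let $V$ be a $k$-dimensional subspace, possibly depending on $x$, with $k+L\le m$. Then w.o.p.

$$\|g\|\le C\sqrt{NL/m},\qquad\big\|P_V\big(g-\lambda(\|x\|)x\big)\big\|\le C\sqrt{(k+L)/m}. \tag{4}$$

The first bound holds for all $m\le N$, since $\|g\|\le\|A\|\|y\|/m$. The second is Bernstein's inequality for subexponential variables, applied on a $1/2$-net of the unit sphere of $V$.

The proofs of the theorems rest on three lemmas, one for each of Steps 1–3.

**Lemma 1 (Moment step).** *Let $r\ge CL$ and $4\le m\le\sqrt{Nr}$. Suppose that*

$$\delta':=\frac rN+\sqrt{\frac Lr}+\sqrt{\frac{L^3n_*}n}\le c.$$

*Then w.o.p. $\|\mathsf Q-\sum_iE_i\otimes E_i\|\le C\delta'$.*

*Proof.* Put

$$\mathsf M=\sum_i\mathsf PE_i\otimes\mathsf PE_i,\qquad\kappa=\frac{\lambda(1)^4\,\mathbb E\xi^4}{2Nr}\asymp\frac1{Nr}.$$

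Let $X$ be traceless and symmetric with $\|X\|_F=1$. The matrix $Y=D^TXD$ has trace 0 and $\|Y\|_F^2=4$. The $z_i$ are independent and symmetric, with variance $1/(2N)$. Hence

$$\mathbb E(x^TXx)^2=\frac{2\|Y\|_F^2}{4N^2}+\Big(\frac{\mathbb E\xi^4}{2Nr}-\frac3{4N^2}\Big)\sum_iY_{ii}^2=\frac{\mathbb E\xi^4}{2Nr}\langle X,\mathsf MX\rangle+O(N^{-2}).$$

The four proxies are independent given $x$, so $\langle X,(\mathbb E\hat{\mathsf M})X\rangle=\mathbb E[\lambda(\|x\|)^4(x^TXx)^2]$. Together with (3), this yields

$$\|\mathbb E\hat{\mathsf M}-\kappa\mathsf M\|\le C\kappa\big(r/N+\sqrt{L/r}\big). \tag{5}$$

On the event (3), the matrix $\Sigma=\mathbb E[g^1(g^1)^T\mid x]$ satisfies $\Sigma\preceq C(xx^T+I/m)$. Therefore $\mathbb E[\|Z'\|_F^2\mid x]\le CN^2/m^2$, and

$$\mathbb E[\langle Z,X\rangle^2\mid x]=\operatorname{tr}(X\Sigma X\Sigma)\le C\Big((x^TXx)^2+\frac{\|Xx\|^2}m+\frac1{m^2}\Big). \tag{6}$$

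Since $\mathbb Exx^T=I/N$ and $m^2\le Nr$, the right side has mean at most $C/m^2$. Both matrix variances of $Z\otimes Z'$ are thus at most $CN^2/m^4$. By (4), its norm is at most $CL^2N^2/m^2$ w.o.p. Matrix Bernstein gives

$$\|\hat{\mathsf M}-\mathbb E\hat{\mathsf M}\|\le C\Big(\frac N{m^2}\sqrt{\frac Ln}+\frac{L^3N^2}{m^2n}\Big)\le C\kappa\delta',$$

where we used $N^3r/m^2\le n_*$.

The operator $\mathsf M$ is positive semidefinite, with norm at most 2, rank at most $2N$ and trace $2N-2$. Weyl's inequality therefore gives $\hat\kappa=\kappa(1+O(\delta'))$. Finally, $\sum_i\mathsf PE_i=0$ implies $\sum_iE_i\otimes E_i=\mathsf M+(2/N)I\otimes I$. ∎

**Lemma 2 (Selection step).** *If $\mu\le\delta\le c$ and $\|\mathsf Q-\sum_iE_i\otimes E_i\|\le\delta$, then w.o.p. Step 2 finds every atom to accuracy $3C_1\delta$.*

*Proof.* We use the Davis–Kahan bound: a symmetric matrix within $\rho$ of $E_i$ has its top eigenvector within $C\rho$ of $\pm d_i$. Assume inductively that the stored vectors approximate distinct atoms to accuracy $3C_1\delta$. Let $J$ index the remaining $t$ atoms, and put $\mathsf M_J=\sum_{i\in J}E_i\otimes E_i$.

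*(a) Deflation.* For an $\eta$-estimate of any set of atoms, put $\hat E_i=\hat d_i\hat d_i^T$. Write $\sum a_iE_i=D\operatorname{diag}(a)D^T$ and use $\|UV\|_F\le\|U\|\|V\|_F$. The maps $a\mapsto\sum a_iE_i$ and $a\mapsto\sum a_i\hat E_i$ then have norms at most $\sqrt2$ and 2, and their difference has norm at most $4\eta$. Consequently

$$\Big\|\sum\hat E_i\otimes\hat E_i-\sum E_i\otimes E_i\Big\|\le16\eta. \tag{7}$$

Thus $\|\mathsf Q_t-\mathsf M_J\|\le C\delta$. Since $\mathsf M_J\succeq0$ has rank at most $t$, we also have $\|\mathsf R-\mathsf M_J\|\le C\delta$ and $\|\mathsf R\|\le3$.

*(b) Some draw is good.* The matrix $\mathbb E(\mathsf RG)^2$ has trace at most $9t$, so $I-\Pi$ has rank at most $9t/\beta$. As $\sum_{i\in J}E_i\preceq2I$, some $i\in J$ satisfies $\|(I-\Pi)d_i\|^2\le18/\beta$. Also $\|\mathsf M_JE_i-E_i\|\le\mu^2$. Hence

$$\|\Pi(\mathsf RE_i)\Pi-E_i\|\le C(\beta^{-1/2}+\delta).$$

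Write $G=\zeta E_i+G'$, where $\zeta\sim\mathcal N(0,1)$ is independent of $G'$. We have $\mathbb E(\Pi(\mathsf RG')\Pi)^2\preceq\beta I$. The bound for Gaussian matrix series [21] gives $\|\Pi(\mathsf RG')\Pi\|\le\sqrt{2\beta\log4N}$ with probability at least $1/2$.

Independently, $\zeta\ge\beta\sqrt{2\log4N}$ with probability $N^{-O(\beta^2)}$. So w.o.p. one of the draws has its top eigenvector within $C(\beta^{-1/2}+\delta)$ of $\pm d_i$.

*(c) The retained draw is good.* By (a) and (b), the retained vector satisfies $\sum_{k\in J}\langle w,d_k\rangle^4\ge1-\rho$, where $\rho=C(\beta^{-1/2}+\delta)\le0.1$. Let $\tau=\max_{k\in J}\langle w,d_k\rangle^2$, attained at $i$. Since $\sum_k\langle w,d_k\rangle^2=2$, we have $\tau\ge0.45$.

Write $w=\pm\sqrt\tau\,d_i+w'$ with $w'\perp d_i$. We have $\sum_{k\ne i}\langle d_i,d_k\rangle^4\le\mu^2$ and $\sum_k\langle w',d_k\rangle^4\le2(1-\tau)^2$. Minkowski's inequality gives

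$$1-\rho\le\tau^2+2(1-\tau)^2+C\sqrt\mu\le1-0.35(1-\tau)+C\sqrt\mu. \tag{8}$$

Taking $\beta$ large and $c$ small puts $w$ within any prescribed constant distance of $\pm d_i$.

*(d) Refinement.* If $\|w-d_i\|\le\eta$, then

$$\|\mathsf Q(ww^T)-E_i\|\le\eta^2+2(\mu+\eta)^2+\delta.$$

One iteration therefore changes the error bound to $C_1(\eta^2+\delta)$, for an absolute constant $C_1\ge1$. By (c), we may start from $\eta\le1/(2C_1)$. After $\lceil L\rceil$ iterations the error is at most $2^{-L}+2C_1\delta$. This is at most $3C_1\delta$, because $\delta\ge\mu\ge N^{-1/2}$. The induction is complete. ∎

**Lemma 3 (Update step).** *Assume the conditions of Theorem 2 on $\mu,r,m$. Let $\hat D$ be a fixed $\eta$-estimate of $D$, with $N^{-2}\le\eta\le L^{-2}$. For a fresh mixture, w.o.p., Step 3(a) finds the support and signs of $z$, and $\hat D_S^T\hat D_S\succeq I/2$. One round of Step 3 returns an $\eta/2$-estimate w.o.p.*

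*Proof.* Put $\Delta=D-\hat D$, with columns $\Delta_i$.

*Supports.* The sum $\sum_{k\ne i}\langle\hat d_i,d_k\rangle z_k$ has variance at most $1/N$ and terms bounded by $B(\mu+\eta)/\sqrt r$. By Bernstein's inequality it is $o(r^{-1/2})$ w.o.p. From (3) and (4),

$$\langle\hat d_i,g\rangle=\lambda(1)z_i+o(r^{-1/2})+O(\sqrt{L/m}).$$

Nonzero values of $\lambda(1)z_i$ have size at least $1/(B^2\sqrt r)$. Thresholding thus succeeds when $m\ge CrL$. We may analyze the update with the true supports and the true signs $s_i$.

*Conditioning.* Tropp's inequality [22] states that, for a symmetric $2N\times2N$ matrix $\Gamma$ with zero diagonal and $p\ge2\log2N$,

$$(\mathbb E\|\Gamma_{S\times S}\|^p)^{1/p}\le C\big(p\max_{i,k}|\Gamma_{ik}|+\sqrt{\theta p}\,\|\Gamma\|\big).$$

Take $\Gamma=\hat D^T\hat D-I$ and $p\asymp L$. The right side is $O(L^{-1/2})$, so Markov's inequality gives $\hat D_S^T\hat D_S\succeq I/2$ w.o.p.

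*Mean of the update.* Condition on $i\in S$. Let $z'$ be $z$ with entry $i$ set to zero, and put

$$x'=Dz',\qquad x_\pm=x'\pm|\xi_i|d_i/\sqrt r,\qquad\lambda_\pm=\lambda(\|x_\pm\|).$$

The orthogonal projection $R_i=I-P_S+\hat d_i\hat d_i^T$ does not depend on $s_i$. Averaging over $s_i$, $A$ and $e$ gives

$$\mathbb E\big[\sqrt r\,s_iR_ig\mid z',|\xi_i|\big]=\frac{\lambda_++\lambda_-}2|\xi_i|\,R_id_i+\frac{\sqrt r(\lambda_+-\lambda_-)}2R_ix'. \tag{9}$$

Restrict to the overwhelming event on which both $x_\pm$ satisfy (3) and $\hat D_S^T\hat D_S\succeq I/2$.

Since $|\langle\hat d_i,\Delta_i\rangle|\le\eta^2/2$, we have $R_id_i=d_i-P_S\Delta_i+O(\eta^2)$. Moreover $\|P_S\Delta_i\|^2\le2\|\hat D_S^T\Delta_i\|^2$, and the latter has mean at most $\eta^4/2+8\theta\eta^2$. The first term of (9) therefore has mean $\nu d_i+O(\eta/L)$, with $\nu\in[c,C]$.

For the second term, the Lipschitz bound on $\lambda$ gives $\sqrt r|\lambda_+-\lambda_-|\le C|\langle d_i,x'\rangle|$. Also

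$$R_ix'=(I-P_S)\Delta z'+\langle\hat d_i,x'\rangle\hat d_i .$$

Both $\langle d_i,x'\rangle$ and $\langle\hat d_i,x'\rangle$ have second moment at most $1/N$, and $\mathbb E\|\Delta z'\|^2\le\eta^2$. By Cauchy–Schwarz, the second term has mean $O(1/N)\,d_i+O(\eta/\sqrt N)$. Altogether, the update has mean $\nu'd_i+O(\eta/L)$ with $\nu'\ge c$.

*Fluctuation.* In a batch of size $n'$, w.o.p. at least $n'\theta/2$ mixtures contain atom $i$. Given which ones do, their contributions are i.i.d., with norm at most $C\sqrt{rNL/m}$ w.o.p. Matrix Bernstein bounds the deviation of their average by $CLN/\sqrt{mn'}=O(\eta/L)$.

Thus $w_i/\|w_i\|$ is within $O(\eta/L)\le\eta/12$ of $d_i$, and Cond returns an $\eta/2$-estimate. ∎

*Proof of Theorem 1.* Apply Lemmas 1 and 2 with $\delta$ a sufficiently small multiple of $\epsilon$. The algorithm solves polynomially many eigenvalue problems and semidefinite programs, each of polynomial size. ∎

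*Proof of Theorem 2.* Apply Lemmas 1 and 2 with target accuracy $L^{-2}/6$, then apply Lemma 3 at most $O(L)$ times. This uses the stated number of mixtures and gives, w.o.p., an $\eta$-estimate with $\eta\le\epsilon/L$.

All inner products between atoms are now known to within $2\epsilon$. The graph in Step 4 has no edge inside either basis. If $\gamma>4\epsilon$, it contains the connected graph of Definition 1, so its bipartition is unique and correct.

For a new mixture, Lemma 3 identifies $S$. Matrix Bernstein gives $\|\Delta z\|\le C\eta\sqrt L=o(\epsilon)$ w.o.p., and likewise for each half of $z$.

For (i), put $\hat z=\hat D_S^\dagger g$ and $\lambda=\lambda(\|x\|)$. Since $x=\hat Dz+\Delta z$, (4) gives $\|\hat z-\lambda z\|\le C\sqrt{r/m}+o(\epsilon)$.

For (ii), let $\mathcal I$ be the interval, and let $\mathcal E$ be the set of rows $a$ with $\langle a,x\rangle\in\mathcal I$. Both $\mathcal E$ and $A_{\mathcal E}x$ can be read from $y$. On (3),

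$$\mathbb E\big[\mathbf 1_{\langle a,x\rangle\in\mathcal I}\,aa^T\mid x\big]\succeq c_{\mathcal I}I$$

for a constant $c_{\mathcal I}>0$. The net argument used for (4) gives $\|A_{\mathcal E}w\|^2\ge c_{\mathcal I}m\|w\|^2/2$ on the span of $\hat D_S$, w.o.p. The least-squares solution $\hat z$ of $A_{\mathcal E}\hat D_S\hat z=A_{\mathcal E}x$ satisfies

$$\|A_{\mathcal E}\hat D_S(\hat z-z_S)\|\le\|A\Delta z\|\le2\sqrt m\,\|\Delta z\|$$

w.o.p. Hence $\|\hat z-z\|=o(\epsilon)$.

In both cases, multiplying the two halves of $\hat z$ by $\hat\Phi$ and $\hat\Psi$ gives the claim. ∎

## 4. A LOWER BOUND FOR LOW-DEGREE ESTIMATORS

To remove the ambiguity of signs and order, we represent $\Phi$ by the tensors $T_\ell=\sum_{i=1}^N\phi_i^{\otimes\ell}$, for even $\ell$. Note that $T_2=I$ and $\|T_4\|_F^2=N$. When $\Psi$ is known, an $\eta$-estimate of $D$ gives an estimate of $T_4$ with squared error $O(\eta^2N)$. This follows from (7), because the difference there has rank at most $4N$.

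**Theorem 3 (Sample complexity lower bound).** *Assume (A1)–(A2), with $h(t)=t$ and $\sigma\ge1/B$. Let $\Psi$ be fixed and $\Phi$ Haar distributed. For $K\ge1$, put $H=(CKL)^C$, and suppose that*

$$H\le N,\qquad m\le\min(r^2,r\sqrt N)/H,\qquad n\le n_*/H.$$

*Then every tensor-valued polynomial $f$ of degree at most $K$ in $(A_j,y_j)_{j\le n}$ satisfies*

$$\mathbb E\|f-T_4\|_F^2\ge N-4. \tag{10}$$

*The same conclusion holds for the uncompressed observations $y_j=x_j+e_j/\sqrt N\in\mathbb R^N$, provided that $r\ge H\sqrt N$ and $n\le r^2/H$.*

The zero estimator has error $N$, so (10) rules out even weak recovery. These instances have $\mu=O(\sqrt{L/N})$ with high probability. For polylogarithmic $K$, Theorems 1 and 3 therefore match up to logarithmic factors on their common range. That range includes $4\le m\le Cr\log N$ when $r$ and $N/r$ exceed suitable powers of $L$.

The proof needs three lemmas. For a directed multigraph with an $N\times N$ matrix $U_\varepsilon$ on each edge $\varepsilon$, define the *graph sum*

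$$X=\sum_{(i_a)}\ \prod_{\varepsilon=(a,b)}(U_\varepsilon)_{i_ai_b},$$

where each vertex $a$ carries an index $i_a\in\{1,\dots,N\}$. Loops are allowed. Degrees and connectivity ignore directions.

**Lemma 4 (Graph sums).** *Let the graph be connected, with all degrees even. If one edge carries $U$ and all others carry matrices of norm at most 1, then $|X|$ is at most the nuclear norm of $U$.*

*Proof.* We use the following case of the theorem of Mingo and Speicher [20]. If a connected multigraph has at most two leaves in its tree of two-edge-connected components, its graph sum has absolute value at most $N\prod_\varepsilon\|U_\varepsilon\|$.

By linearity, assume $U=pq^T$ with $p,q$ unit vectors. Replace its edge by two pendant edges carrying $p\mathbf 1^T/N$ and $q\mathbf 1^T/N$. This leaves $X$ unchanged, and both new matrices have norm $N^{-1/2}$.

The new graph is connected, since a graph with even degrees has no bridge. Its only odd-degree vertices are the two new ones. Each side of a bridge contains an odd-degree vertex, so the tree has at most two leaves. Hence $|X|\le1$. ∎

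**Lemma 5 (Cumulants of a Haar basis).** *Let $\ell_0,\dots,\ell_q\ge2$ be even, with sum $2k$, and let $N\ge3k^2$. The joint cumulant tensor $\mathcal C=\operatorname{cum}(T_{\ell_0},\dots,T_{\ell_q})$ satisfies*

$$\|\mathcal C\|_F\le(Ck)^{Ck}N^{1-k/2}.$$

*Proof.* *Reduction to pairings.* The tensor $\mathcal C$ is invariant under the orthogonal group. By the first fundamental theorem of invariant theory [23], it lies in the span of the tensors $\delta_\pi$. Here $\pi$ ranges over pairings of the $2k$ indices, and $\delta_\pi$ is the corresponding product of Kronecker deltas.

If $\pi\cup\pi'$ has $k-j$ cycles, then $\langle\delta_\pi,\delta_{\pi'}\rangle=N^{k-j}$. Such a $\pi'$ is obtained from $\pi$ by re-pairing two pairs $j$ times, so there are at most $k^{2j}$ choices. Since $\sum_{j\ge1}(k^2/N)^j\le1/2$, the Gram matrix of the $\delta_\pi$ is at least $\frac12N^kI$. There are at most $(2k)^k$ pairings, and so

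$$\|\mathcal C\|_F^2\le2N^{-k}(2k)^k\max_\pi\langle\mathcal C,\delta_\pi\rangle^2. \tag{11}$$

It remains to prove that $|\langle\mathcal C,\delta_\pi\rangle|\le(Ck)^{Ck}N$.

*Graph expansion.* The pairing $\pi$ defines a multigraph on $V=\{0,\dots,q\}$ with $k$ edges and degrees $\ell_a$. Let $V_1,\dots,V_s$ be its components. For a partition $\mathcal P$ of $V$, give each block an independent Haar matrix, and let $O_a$ be the matrix of the block containing $a$. Let $X_b(\mathcal P)$ be the graph sum of component $V_b$, with $O_a^TO_{a'}$ on each edge $(a,a')$.

The moment–cumulant formula reads

$$\langle\mathcal C,\delta_\pi\rangle=\sum_{\mathcal P}\omega(\mathcal P)\,\mathbb E\prod_{b=1}^sX_b(\mathcal P),\qquad\omega(\mathcal P)=(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!. \tag{12}$$

Since $|V|\le k$, we have $\sum_{\mathcal P}|\omega(\mathcal P)|\le k^{2k}$. Lemma 4 gives $|X_b|\le N$, which settles the case $s=1$. For $s\ge2$, individual terms can be as large as $N^s$, and we need cancellation.

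*Centering.* Let $V=V'\sqcup V''$ with both parts nonempty. For any functions $F',F''$ of the induced partitions, we claim that

$$\sum_{\mathcal P}\omega(\mathcal P)\,F'(\mathcal P|_{V'})\,F''(\mathcal P|_{V''})=0. \tag{13}$$

To see this, sum $F'F''$ over all colourings of $V$ with $t$ colours, viewing each colouring as a partition. A partition $\mathcal P$ occurs $t(t-1)\cdots(t-|\mathcal P|+1)$ times. The left side of (13) is therefore the coefficient of $t$ in the resulting polynomial. The sum also factors into sums over colourings of $V'$ and of $V''$. Each factor is divisible by $t$, which proves (13).

Now write $X_b=(X_b-\mathbb EX_b)+\mathbb EX_b$ in (12) and expand. Every term containing a factor $\mathbb EX_b$ has the form (13), with $V'=V_b$. Thus, for $s\ge2$, every $X_b$ in (12) may be replaced by $X_b-\mathbb EX_b$.

*Concentration.* All degrees are even, so $X_b$ is unchanged when a column of one Haar matrix changes sign. We may therefore take the matrices in $SO(N)$. Change one edge at a time, apply Lemma 4, and bound the nuclear norm by $\sqrt N$ times the Frobenius norm. This shows that $X_b$ is $2k\sqrt N$-Lipschitz for the $\ell_2$ sum of the Frobenius metrics.

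On any product of copies of $SO(N)$, a $\Lambda$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2\exp(-cNt^2/\Lambda^2)$ [24, Theorem 5.17]. Hence $(\mathbb E|X_b-\mathbb EX_b|^s)^{1/s}\le Ck\sqrt s$. By Hölder's inequality, (12) has absolute value at most $k^{2k}(Ck\sqrt s)^s\le(Ck)^{Ck}$. ∎

We turn to the data. Conditionally on the $v_j$, a polynomial in $(A_j,y_j)$ is a polynomial of no larger degree in

$$W=(A_j,\ A_ju_j+e_j)_{j\le n}.$$

The $v_j$ are independent of $(\Phi,W)$, so it suffices to treat polynomials in $W$. Write $\|f\|_2^2=\mathbb E\|f(W)\|_F^2$.

**Lemma 6 (Derivatives).** *Under the assumptions of Theorem 3, for $1\le d\le K$,*

$$\|\mathbb E\nabla^df(W)\|_F\le(CKL)^d\|f\|_2 .$$

*Proof.* Given $u=(u_j)$, the vector $W$ is Gaussian. For one row $(a,y)$, the quadratic form of the inverse covariance is $\|a\|^2+(y-\langle a,u_j\rangle)^2/\sigma^2$. So the covariance $\Sigma$ of $W$ satisfies $\|\Sigma^{-1}\|\le C(1+\max_j\|u_j\|^2)$.

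For a standard Gaussian vector, the Hermite expansion gives $\sum_d\|\mathbb E\nabla^df\|_F^2/d!=\mathbb E\|f\|_F^2$. A linear change of variables yields

$$\|\mathbb E[\nabla^df\mid u]\|_F^2\le d!\,\|\Sigma^{-1}\|^d\,\mathbb E[\|f\|_F^2\mid u].$$

By (A1), $\mathbb E\exp(\|u_j\|^2/B^2)\le3$. Hence $\mathbb E\|\Sigma^{-1}\|^d\le(C(d+\log n))^d$. Apply Cauchy–Schwarz and use $n\le N^6$. ∎

*Proof of Theorem 3.* Define, near $w=0$,

$$M(w)=\frac{\mathbb E[T_4\exp\langle w,W\rangle]}{\mathbb E\exp\langle w,W\rangle}.$$

Multiply by the denominator and differentiate at 0. By the Leibniz rule, every polynomial $f$ satisfies

$$\mathbb E\langle T_4,f(W)\rangle=\mathbb E\langle M(\nabla),f\rangle(W). \tag{14}$$

Only the terms of $M$ of degree at most $K$ contribute.

*Computing $M$.* Let $t_{jl}\in\mathbb R^N$ and $s_{jl}\in\mathbb R$ be the coordinates of $w$ paired with row $l$ of $A_j$ and with its measurement. Put $\tau_j=\sum_ls_{jl}t_{jl}$ and $s_j=(s_{jl})_{l\le m}$. Integrate first over the Gaussians and then over the independent coefficients. Up to a factor that does not depend on $\Phi$,

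$$\mathbb E[\exp\langle w,W\rangle\mid\Phi]\ \propto\ \exp\sum_{j,i}\chi\big(\langle\phi_i,\tau_j\rangle,\|s_j\|^2\big),\qquad\chi(a,b)=\log\mathbb E\exp(az_1+bz_1^2/2).$$

For complex $|a|\le\sqrt r/(8B)$ and $|b|\le r/(4B^2)$, the function $\chi$ is analytic and $|\chi|\le\theta$. It is even in $a$. By Cauchy's estimate, its Taylor coefficients $c_{\ell p}$ satisfy

$$|c_{\ell p}|\le\theta\,C^{\ell+p}\,r^{-\ell/2-p}. \tag{15}$$

The terms with $\ell=0$ and $\ell=2$ do not depend on $\Phi$ after summing over $i$, so they cancel in $M$. Thus

$$M=\frac{\mathbb E[T_4\exp F]}{\mathbb E\exp F}=\mathbb ET_4+\sum_{q\ge1}\frac1{q!}\operatorname{cum}(T_4,\underbrace{F,\dots,F}_q),$$

where

$$F=\sum_{\ell\ge4\text{ even}}\ \sum_{p\ge0}c_{\ell p}\sum_j\|s_j\|^{2p}\langle T_\ell,\tau_j^{\otimes\ell}\rangle .$$

*Bounding one term.* Choose the pair $(\ell_a,p_a)$ from the $a$-th copy of $F$. The resulting term of $M$ is homogeneous of degree $d=2\sum_a(\ell_a+p_a)$, and we may assume $d\le K$.

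Expand it in ordered monomials. The $a$-th factor ranges over one mixture index and $\ell_a+p_a$ row indices. Apart from the scalar $\prod_ac_{\ell_ap_a}/q!$, the coefficient tensor therefore consists of $\prod_anm^{\ell_a+p_a}$ disjoint copies of $\operatorname{cum}(T_4,T_{\ell_1},\dots,T_{\ell_q})$.

Lemma 5 applies with $k=2+\frac12\sum_a\ell_a\le\sum_a\ell_a\le K$. It bounds the norm of each copy by $(CK)^{Ck}\prod_aN^{-\ell_a/4}$. By Cauchy–Schwarz, Lemma 6 and (15), this term contributes to (14) at most

$$\frac{\|f\|_2}{q!}\prod_{a=1}^q\theta\sqrt n\,\Big(\frac{H_0^2m}{r\sqrt N}\Big)^{\ell_a/2}\Big(\frac{H_0\sqrt m}r\Big)^{p_a},$$

where $H_0=(CKL)^C$.

*Summation.* Choose the constant in $H$ so that $H\ge16H_0^8$. Both ratios in parentheses are then at most $1/2$. The sum of one factor over $(\ell,p)$ is at most

$$4\theta\sqrt n\Big(\frac{H_0^2m}{r\sqrt N}\Big)^2=2H_0^4\sqrt{n/n_*}\le\frac12 .$$

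Summing over $q\ge1$ gives $|\mathbb E\langle T_4-\mathbb ET_4,f\rangle|\le\|f\|_2$. Apply this to $f_0=f-\mathbb ET_4$ to obtain

$$\mathbb E\|f-T_4\|_F^2\ge\mathbb E\|T_4-\mathbb ET_4\|_F^2-2\|f_0\|_2+\|f_0\|_2^2\ge N-\|\mathbb ET_4\|_F^2-1.$$

The tensor $\mathbb ET_4$ is the sum of the three pairing tensors divided by $N+2$. Its squared norm is $3N/(N+2)<3$, which proves (10).

*Uncompressed observations.* Take $W_j=\sqrt Nu_j+e_j$. Its conditional covariance is $\sigma^2I$, so Lemma 6 still holds. The exponent becomes $\sum_{j,i}\chi(\sqrt N\langle\phi_i,t_j\rangle,0)$. The same calculation applies with $p=0$ and with $m$ replaced by $N$. ∎

**Remark (The obstruction is computational).** Let $4\le m\le r$ and $\mu+r/N+\sqrt{L/r}\le\delta\le c$. For a unit vector $w$, put $X=ww^T-I/N$. By (5), the statistic $\langle Z,X\rangle\langle Z',X\rangle$ has mean $\kappa(\sum_i\langle w,d_i\rangle^4+O(\delta))$. By (6), its second moment is $O(m^{-4})$, because $\langle w,x\rangle$ is subgaussian with variance proxy $O(1/r)$.

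Medians of means therefore estimate all these means on a $\delta$-net, to within $\kappa\delta$, from $O(\delta^{-2}\log(1/\delta)\,n_*/N)$ mixtures. Every atom is close to a near-maximizer. By (8), every near-maximizer is within $O(\delta^{1/4})$ of an atom. At fixed accuracy, exhaustive search thus needs only $O(n_*/N)$ mixtures.

## 5. CONCLUSION

In the random model studied here, two incoherent bases can be learned and separated in polynomial time from $O(r\log N)$ nonlinear measurements per mixture, without clean training data or knowledge of the link. The number of mixtures is governed by $r^2(N/m)^4$, and low-degree estimators cannot improve this beyond logarithmic factors in the range of Theorem 3.

The results are theoretical. The selection step has a large polynomial running time, and we report no experiments. It remains open whether the same rate is attainable for $\sqrt{Nr}<m<r\sqrt N$, and whether the restriction $m\lesssim r^2$ can be removed from the lower bound.
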